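# How Far Ahead Can Non-Euclidean Gradient Noise Scales Be Measured? Minimax Rates for Stochastic Sign and Spectral Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient noise scale (GNS) is valuable because a small-batch run can use it to reveal that much larger batches would be efficient. For the Euclidean GNS, two data-parallel ranks and enough averaging suffice at any batch size. We show that this fails for the $\ell_1$ and nuclear GNS, and we determine how far measurement can reach.

Suppose $R$ ranks with global batch size $B$ report their gradients at $T$ steps, with no assumed relation between the true gradients at different steps. Suppose the noise consists of $d\ge1$ independent blocks with a known bound on their row covariance. We prove that the minimax error for the signal in the GNS, the average dual norm of the gradient, has order $\nu/\sqrt H$. Here $\nu^2$ is the resulting bound on the GNS numerator, and $H=B\min\{R,\log(eTd)\}$. With enough coordinates, runs whose exact one-step critical batch size has order at most $H$ are indistinguishable from runs in which it is larger by any prescribed factor.

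The upper bound uses a new estimator of the nuclear norm of a mean. From $r$ samples with finite variance, its bias has the optimal order $1/r$, with dimension-free constants. We also find the minimax rate under white Gaussian noise of known variance, closing a logarithmic gap in nuclear norm estimation.

## 1. Introduction

Large training runs use as large a batch as they can without wasting samples. Finding this *critical batch size* by trial is expensive. McCandlish et al. (2018) proposed predicting it from the GNS, a noise-to-signal ratio computed from gradients that a data-parallel system already holds. Their estimator remains in use (Aach et al., 2026), although Merrill et al. (2025) advocate measuring the critical batch size directly, by branching runs at larger batches.

Naganuma et al. (2026) identified the corresponding ratios for stochastic sign descent (signSGD; Bernstein et al., 2018) and stochastic spectral descent (specSGD; Carlson et al., 2015), which underlie Signum and Muon. The signal is now the $\ell_1$ or nuclear norm of the true gradient. They estimate it by the norm of the mini-batch gradient. Other recent work computes critical batch sizes for Muon in particular models, in terms of population quantities (Paquette et al., 2026; Beneventano et al., 2026).

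This leaves open whether the new noise scales can serve the original purpose. The squared Euclidean norm is a polynomial and has an unbiased estimator. The $\ell_1$ and nuclear norms do not, and averaging over steps does not remove bias. We therefore ask: *from a run at batch size $B$, how large a non-Euclidean GNS can any procedure measure?* We call the answer the *measurement horizon*.

**Contributions.** We work in the model of Section 2.2, where true gradients may change arbitrarily between measurements.

- Under a known covariance bound, the horizon has order $B\min\{R,\log(eTd)\}$ for every matrix shape (Theorem 3.1). With $R$ ranks, no amount of averaging reaches beyond order $BR$.
- Under white Gaussian noise of known variance, we find the minimax rate for every shape and every $T$ (Theorem 3.2).
- For signSGD with enough coordinates, the same barrier applies to the exact one-step critical batch size (Theorem 3.3). Replacing the GNS by another statistic of the rank gradients cannot avoid it.
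- We construct an estimator of $\|\mathbb EX\|_{S_1}$ from $r$ independent copies of $X$. Under finite variance its bias decays as $1/r$, whereas the worst-case plug-in bias decays as $1/\sqrt r$. One version needs no knowledge of the noise (Theorem 4.1).

## 2. Background

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_1}$ for the operator, Frobenius and nuclear norms, and $s_i(\cdot)$ for singular values in decreasing order. The constants $c,c_0,c_1,\dots$ and those hidden by $\lesssim$ and $\asymp$ are universal.

### 2.1 Critical Batch Size and Gradient Noise Scale

Let the parameters consist of $d$ blocks of size $m\times n$, with $m\le n$. The dual norm of a gradient $G$ is $\|G\|_*=\sum_{l\le d}\|G_l\|_{S_1}$. The specSGD update applies $\operatorname{matsign}$ to each block of the mini-batch gradient. Scalar or diagonal blocks give signSGD and the $\ell_1$ norm.

If $Z_l$ is the single-sample noise in block $l$, its row covariance is $C_l=\mathbb EZ_lZ_l^\top$. The non-Euclidean GNS is

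$$\mathcal B=\frac{\big(\sum_l\operatorname{tr}C_l^{1/2}\big)^2}{\|G\|_*^2}.$$

Let $\mathcal A(B')$ be the expected inner product between $G$ and the update direction at batch size $B'$. Naganuma et al. (2026, Lemmas A.1–A.3) prove

$$\mathcal A(B')\ge\|G\|_*\big(1-\sqrt{\mathcal B/B'}\big).\tag{1}$$

They define critical batch sizes through this lower bound. We also consider the exact counterpart

$$B^{\rm crit}=\min\{B':\ \mathcal A(B'')\ge\tfrac12\|G\|_*\text{ for all }B''\ge B'\}.$$

By (1), $B^{\rm crit}\le\lceil4\mathcal B\rceil$.

### 2.2 Measurement Model

A *run* consists of $T$ measurement steps. At step $k$, each of $R$ ranks reports the average of $b=B/R$ single-sample gradients. Given the past, these $B$ gradients are i.i.d. with mean $G_k$. Their law may change arbitrarily with $k$ and may depend on earlier observations.

We assume that the $d$ blocks are conditionally independent, and that each has row covariance at most a known matrix $C\succeq0$. Taking $d=1$ imposes no independence: a whole network can be treated as one block-diagonal matrix. Put

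$$\nu=d\operatorname{tr}C^{1/2},\qquad M=\frac1T\sum_{k=1}^T\|G_k\|_*,\qquad\mathcal R=\inf_{\hat M}\sup_{\rm runs}\mathbb E|\hat M-M|.$$

The infimum is over all, possibly randomized, functions of the $TR$ reports. The *horizon* is $\nu^2/\mathcal R^2$, the value of the GNS at which the minimax error equals the signal.

We treat the numerator as known. Estimating it is a covariance problem whose difficulty does not depend on how small the gradient is.

**Two baselines.** In Euclidean geometry, the inner product of two half-batch gradients is unbiased for $\|G_k\|_2^2$. Its relative standard deviation is $O(1+\mathcal B_{\ell_2}/B)$. If the gradient norm and noise level are stable, averaging therefore measures $\mathcal B_{\ell_2}$ up to order $B\sqrt T$, however the gradient rotates.

For signSGD, the plug-in estimator divides a moving average of $\|\hat\sigma\|_1^2$ by one of $\|g\|_1^2$. Here $g$ is the mini-batch gradient and $\hat\sigma_i^2$ is unbiased for the coordinate variance $\sigma_i^2$. Under Gaussian noise,

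$$\mathbb E\|\hat\sigma\|_1^2\le\|\sigma\|_1^2,\qquad\mathbb E\|g\|_1^2\ge\frac{2}{\pi B}\|\sigma\|_1^2.$$

The ratio of expectations is thus at most $\pi B/2$, whatever the true GNS.

### 2.3 Estimation of Nonsmooth Functionals

We follow the general method of polynomial approximation and moment matching of Lepski et al. (1999) and Cai and Low (2011). The latter found the $1/\sqrt{\log d}$ rate for the normalized $\ell_1$ norm of a Gaussian mean. For a population of $N$ coins, each tossed $R$ times, the rate $\max\{1/R,1/\sqrt{R\log N}\}$ appears in Tian et al. (2017) and Vinayak et al. (2019). Theorem 3.1 has the same form, but allows unbounded, noncommuting observations with unknown laws.

The closest matrix result is due to Thépaut and Verzelen (2021). For one $m\times n$ matrix in white Gaussian noise, they prove a lower bound of order $m(mn)^{1/4}/\log m$ for nuclear norm estimation. They match it when the operator norm is $O((mn)^{1/4})$. For unrestricted matrices, their upper bound is $m(mn)^{1/4}$.

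## 3. The Measurement Horizon

All proofs are in Appendix A.

### 3.1 Noise with Finite Variance

**Theorem 3.1.** In the model of Section 2.2, for all $m\le n$, $d$, $T$, $R$, $b$ and $C$,

$$\boxed{\ \mathcal R\asymp\frac{\nu}{\sqrt H},\qquad H=B\min\{R,\log(eTd)\}.\ }$$

The same holds when $C$ and all gradient blocks are required to be diagonal.

Suppose that the row covariances equal $C$ and that $\|G_k\|_*$ is constant. Then the estimate $\hat{\mathcal B}=\nu^2/\hat M^2$ satisfies

$$\mathbb E\Big|\sqrt{\mathcal B/\hat{\mathcal B}}-1\Big|\lesssim\sqrt{\mathcal B/H}.$$

So the GNS can be measured accurately while it is a small multiple of $H$. At a fixed global batch size, the horizon grows linearly in the number of ranks until that number reaches $\log(eTd)$.

### 3.2 White Gaussian Noise

A barrier remains even when the noise is known exactly.

**Theorem 3.2.** Restrict the model to single-sample noise with i.i.d. $N(0,\sigma^2)$ entries, where $\sigma$ is known. Let $\ell=\log(emTd)$. For all $m\le n$, $d$, $T$, $R$ and $b$, with no bound on the true gradients,

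$$\mathcal R\asymp\frac{\sigma dm}{\sqrt B}\cdot\frac{\big((m+\ell)(n+\ell)\big)^{1/4}}{\ell}.$$

For $T=d=B=\sigma=1$, the rate is $m(mn)^{1/4}/\log(em)$ over all matrices. This closes the gap described in Section 2.3. The case $m=n=1$ recovers the rate of Cai and Low.

| Geometry | Noise | Order of the horizon |
|---|---|---|
| Sign or spectral | finite variance | $B\min\{R,\log(eTd)\}$ |
| Sign | white Gaussian | $B\log(eTd)$ |
| Spectral, $m=n\ge\ell$ | white Gaussian | $B\log^2(enTd)$ |

*Table 1. Non-Euclidean horizons. A stable Euclidean GNS can be measured up to order $B\sqrt T$ with two ranks.*

### 3.3 Examining the Exact Critical Batch Size

Since (1) is only a lower bound, one might hope that $B^{\rm crit}$ is easier to predict than the GNS. The next result rules this out in the worst case.

**Theorem 3.3.** There are universal $\delta_0,c_0>0$ with the following property. Let $m=n=1$, $0<\delta\le\delta_0$ and $d\ge c_0\delta^{-4}\log^3(eTd)$. There are two distributions over runs, with all single-sample variances in $[1/2,1]$, such that:

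1. The two laws of the $TR$ reports are within total variation distance $0.01$.
2. Under the first, with probability at least $0.99$, every step has $\mathcal B\asymp\delta^{-4}H$ and $B^{\rm crit}\lesssim H$.
3. Under the second, with probability at least $0.99$, every step has $\mathcal B\asymp\delta^{-2}H$ and $B^{\rm crit}\asymp\delta^{-2}H$.

The statement also holds with standard Gaussian noise if $H$ is replaced by $B\log(eTd)$.

Both quantities are thus uncertain by a factor of order at least $\delta^{-2}$. They even order the two runs in opposite ways.

## 4. The Estimator

Let $X_1,\dots,X_r$ be i.i.d. $m\times n$ matrices, and fix an $m\times m$ matrix $S\succeq0$. The choice $S=0$ is allowed. For $t>0$, define a symmetric matrix and its unitary Cayley transform:

$$Y_t(X)=\begin{pmatrix}0&D_tX\\X^\top D_t&0\end{pmatrix},\qquad V_t(X)=(I-iY_t(X))(I+iY_t(X))^{-1},$$

where $D_t=(t^2I+S^2)^{-1/2}$. With $V_l=V_t(X_l)$, put

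$$\hat\Phi_j(t)=\sum_{p=1}^j2^{p-1}(-1)^{j-p}\sum_{\substack{j_1+\dots+j_p=j\\j_1,\dots,j_p\ge1}}V_1^{j_1}\cdots V_p^{j_p}.\tag{2}$$

Using the Cesàro weights $a_j=\binom{r-j+4}{4}\big/\binom{r+4}{4}$, define

$$\boxed{\ \hat N=\frac{15}{\pi r(r+5)}\sum_{j=1}^ra_j\int_0^\infty\operatorname{Re}\operatorname{tr}\big(I-\hat\Phi_j(t)\big)\,dt.\ }\tag{3}$$

For $r=1$ and $S=0$, this equals $\|X_1\|_{S_1}$.

**Theorem 4.1.** Suppose $X_1$ has finite second moments. Let $G=\mathbb EX_1$, $Z=X_1-G$, $\Sigma_{\rm row}=\mathbb EZZ^\top$ and $\Sigma_{\rm col}=\mathbb EZ^\top Z$. Consider either of two cases:

- $S^2\succeq\Sigma_{\rm row}$, and $v=\operatorname{tr}S$;
- $S=0$, and $v=\operatorname{tr}\Sigma_{\rm row}^{1/2}+\operatorname{tr}\Sigma_{\rm col}^{1/2}$.

Then

$$\big|\mathbb E\hat N-\|G\|_{S_1}\big|\lesssim\frac vr,\qquad\Big(\mathbb E\big|\hat N-\|G\|_{S_1}\big|^2\Big)^{1/2}\lesssim4^rv.$$

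Every estimator from $r$ samples has worst-case bias $\gtrsim1/r$, already over scalar laws with variance at most $2$.

In sign geometry the row and column terms coincide, so the rate of Theorem 3.1 is attained without knowing $C$. For general matrices they can differ: white noise on a $1\times n$ block gives $\sqrt n$ and $n$.

**Origin of the construction.** Kothari and O'Donnell (2023) estimate a scalar mean to accuracy $\sigma/r$ with $O(r)$ quantum queries, using the phases $(1-iy)/(1+iy)$. The polynomial method of Beals et al. (2001) suggests looking for a degree-$O(r)$ polynomial in the sampling law with the same accuracy. Such a polynomial has an unbiased classical estimator. Formula (3) carries this out for matrices, and integration over $t$ removes the need to know the scale. The proof uses no quantum result.

**Algorithm 1 (signal estimation).**

1. Set $r=\lceil\min\{R,\log(eTd)\}/4\rceil$ and $S=(2rC/B)^{1/2}$.
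2. At each measurement step, form $r$ disjoint groups of $\lfloor R/r\rfloor$ ranks and average the gradients within each group.
3. Apply (3) to the $r$ group averages in each block.
4. Sum over blocks and average over steps.

## 5. Conclusion

We determined, up to universal constants, how accurately the signal in the $\ell_1$ and nuclear GNS can be measured from rank gradients. Under finite variance, the best procedure sees a factor $\min\{R,\log(eTd)\}$ beyond the current batch size. This gives a theoretical reason to probe larger batches directly when using sign or spectral methods.

The lower bounds are worst-case statements about sequences of gradient laws. If the true gradient stays fixed over several steps, those steps can be pooled, which multiplies both $B$ and $R$. The horizon under slow drift remains open. We have not optimized constants or tested the estimators on networks.

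## References

- Aach, Wang, Kesselheim, Lintermann (2026). OpenGNS: An open dataset of the gradient noise scale across vision, language, and diffusion models. arXiv:2611.24331.
- Beals, Buhrman, Cleve, Mosca, de Wolf (2001). Quantum lower bounds by polynomials. *J. ACM*.
- Beneventano, Abdelmoneum, Poggio (2026). The spectral dynamics and noise geometry of Muon. arXiv:2606.08388.
- Bernstein, Wang, Azizzadenesheli, Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. *ICML*.
- Cai, Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Carlson, Cevher, Carin (2015). Stochastic spectral descent for restricted Boltzmann machines. *AISTATS*.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Kothari, O'Donnell (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*.
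- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- McCandlish, Kaplan, Amodei, et al. (2018). An empirical model of large-batch training. arXiv:1812.06162.
- Merrill, Arora, Groeneveld, Hajishirzi (2025). Critical batch size revisited: A simple empirical approach to large-batch language model training.
- Naganuma, Gupta, Briki, Mitliagkas, Rish, Raman, Shi (2026). Adaptive batch sizes using non-Euclidean gradient noise scales for stochastic sign and spectral descent. arXiv:2602.03001.
- Paquette, Marshall, Benigni, Wang, Agarwala, Paquette (2026). Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.
- Steutel (1970). *Preservation of Infinite Divisibility under Mixing and Related Topics*.
- Thépaut, Verzelen (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.
- Tian, Kong, Valiant (2017). Learning populations of parameters. *NeurIPS*.
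- Vinayak, Kong, Valiant, Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

## A. Theoretical Results

We repeatedly use, for $s\ge0$,

$$\int_0^\infty\log(1+s^2/t^2)\,dt=\pi s,\qquad\int_0^\infty\min\{1,s^2/t^2\}\,dt=2s.\tag{4}$$

### A.1 Bias and Variance of the Estimator

The coefficients of the products in (2) sum to $(2-1)^{j-1}=1$, and their absolute values sum to $3^{j-1}$. Also

$$\sum_jja_j=\binom{r+5}{6}\Big/\binom{r+4}{4}=\frac{r(r+5)}{30}.$$

Thus the prefactor in (3) is $(2\pi\sum_jja_j)^{-1}$.

**Lemma A.1 (no noise).** For every $X$ and $j\ge1$,

$$\Big|\int_0^\infty\operatorname{Re}\operatorname{tr}(I-V_t(X)^j)\,dt-2\pi j\|X\|_{S_1}\Big|\le\pi j\operatorname{tr}S.$$

Moreover, $|\hat N(X,\dots,X)-\|X\|_{S_1}|\le30\operatorname{tr}S/r$.

*Proof.* Let $y_i=s_i(D_tX)$ and $f_j(y)=1-\cos(2j\arctan y)$. The integrand equals $2\sum_{i\le m}f_j(y_i)$. Substituting $t=s\cot\psi$ gives

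$$\int_0^\infty f_j(s/t)\,dt=2s\int_0^{\pi/2}\frac{\sin^2j\psi}{\sin^2\psi}\,d\psi=\pi js.$$

Both claims therefore hold with zero error when $S=0$.

For general $S$, we have $y_i\le s_i(X)/t$. If $X$ has full row rank, the ratios $s_i(X)/(ty_i)$ have product $\det(I+S^2/t^2)^{1/2}$. Hence any smooth $f$ with $|yf'(y)|\le L$ satisfies

$$\sum_i|f(y_i)-f(s_i(X)/t)|\le\tfrac L2\log\det(I+S^2/t^2).$$

This extends to all $X$ by continuity. By (4), the right side integrates to $\pi L\operatorname{tr}S/2$.

With $\phi=2\arctan y$, we have $yf_j'(y)=j\sin j\phi\,\sin\phi$. Taking $L=j$ proves the first claim.

For the second, take $f=\sum_ja_jf_j$. The sequence $ja_j$, extended by zero, has total variation at most $2\sum_ja_j\le2r$, because $a_j$ decreases. Write $2\sin j\phi\sin\phi=\cos(j-1)\phi-\cos(j+1)\phi$ and sum by parts. This shows that $L=2r$ is admissible. ∎

**Lemma A.2 (stability).** For all $G,X_1,\dots,X_r$, with $Z_l=X_l-G$,

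$$\big|\hat N-\|G\|_{S_1}\big|\le2r3^r\Big(\operatorname{tr}S+\sum_l\|Z_l\|_{S_1}\Big).$$

*Proof.* Put $\bar V=V_t(G)$ and $\Delta_l=V_l-\bar V$. The resolvent identity gives

$$\Delta_l=-2i(I+iY_t(X_l))^{-1}\,Y_t(Z_l)\,(I+iY_t(G))^{-1}.$$

Thus $s_i(\Delta_l)\le2\min\{1,s_i(Y_t(Z_l))\}$. Since $\|D_t\|\le1/t$, (4) yields $\int_0^\infty\|\Delta_l\|_F^2\,dt\le16\|Z_l\|_{S_1}$.

For a product $W=V_{l_1}\cdots V_{l_j}$, telescoping twice gives

$$\Big|\operatorname{tr}W-\operatorname{tr}\bar V^j-\sum_{p\le j}\operatorname{tr}(\bar V^{j-1}\Delta_{l_p})\Big|\le\sum_{p'<p}\|\Delta_{l_{p'}}\|_F\|\Delta_{l_p}\|_F\le\frac{j^2}2\sum_l\|\Delta_l\|_F^2.$$

Apply the same bound to each $V_{l_p}^j$ and average over $p$. The linear terms agree with those of $W$, so

$$\Big|\operatorname{tr}W-\frac1j\sum_{p\le j}\operatorname{tr}V_{l_p}^j\Big|\le j^2\sum_l\|\Delta_l\|_F^2.\tag{5}$$

Lemma A.1 and the triangle inequality now give

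$$\Big|\int_0^\infty\operatorname{Re}\operatorname{tr}(I-W)\,dt-2\pi j\|G\|_{S_1}\Big|\le\pi j\operatorname{tr}S+(16j^2+2\pi j)\sum_l\|Z_l\|_{S_1}.$$

Sum over the products in (2) and over $j$. ∎

Inequality (5) also shows that the integrals in (3) converge absolutely and may be exchanged with expectation.

**Lemma A.3 (bias at one scale).** In the setting of Theorem 4.1, let $\Gamma_t=\mathbb EY_t(Z)^2$ and $\gamma(t)=\sum_i\min\{1,s_i(\Gamma_t)\}$. Then

$$\Big|\sum_{j=1}^ra_j\operatorname{tr}\big(\mathbb E\hat\Phi_j(t)-V_t(G)^j\big)\Big|\lesssim r\,\gamma(t).$$

*Proof.* Fix $t$. Write $Y=Y_t(X_1)$ and $V=V_t(X_1)$. A bar denotes the same quantity with $X_1$ replaced by $G$. Thus $E=Y-\bar Y$ has mean zero and $\mathbb EE^2=\Gamma_t$.

*Generating function.* For complex $|w|<1$, let $\Lambda=(I-wV)(I+wV)^{-1}$. Its Hermitian part is at least $\frac{1-|w|}{1+|w|}I$, and the same is true of $\mathbb E\Lambda$ and $\bar\Lambda$. Hence

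$$\|(\mathbb E\Lambda)^{-1}\|,\ \|\bar\Lambda^{-1}\|\le\frac2{1-|w|}.\tag{6}$$

In particular, $\Xi(w)=(\mathbb E\Lambda)^{-1}-\bar\Lambda^{-1}$ is analytic in the unit disc.

We have $I-\mathbb E\Lambda=2\sum_{j\ge1}(-1)^{j-1}w^j\,\mathbb EV^j$. Expand $(\mathbb E\Lambda)^{-1}$ as a geometric series for $|w|<1/3$ and use independence. For $1\le j\le r$, the coefficient of $w^j$ in $\Xi$ is $2(\mathbb E\hat\Phi_j-\bar V^j)$. The constant coefficient is zero.

*Cancellation of the linear term.* Put $\epsilon=(1-w)/(1+w)$ and $Q=(I+i\epsilon Y)^{-1}$. Then

$$\Lambda=(\epsilon I+iY)Q=\epsilon^{-1}I+(\epsilon-\epsilon^{-1})Q.$$

The resolvent identity gives $Q=\bar Q-i\epsilon\bar QE\bar Q-\epsilon^2\bar QEQE\bar Q$. Taking expectations,

$$\mathbb E\Lambda-\bar\Lambda=\epsilon(1-\epsilon^2)\,\bar Q\,\mathbb E[EQE]\,\bar Q.$$

Consequently

$$\Xi=-(1-\epsilon^2)\,(\mathbb E\Lambda)^{-1}\,\bar Q\;\mathbb E[EQE]\;\epsilon(\epsilon I+i\bar Y)^{-1}.\tag{7}$$

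*Singular values.* Let $\kappa=|\epsilon|/\operatorname{Re}\epsilon$. Each of $Q$, $\bar Q$ and $\epsilon(\epsilon I+i\bar Y)^{-1}$ has norm at most $\kappa$. By Cauchy–Schwarz,

$$|x^*\,\mathbb E[EQE]\,y|\le\kappa\,\|\Gamma_t^{1/2}x\|\,\|\Gamma_t^{1/2}y\|\quad\text{for all }x,y.$$

So $\mathbb E[EQE]=\Gamma_t^{1/2}K\Gamma_t^{1/2}$ with $\|K\|\le\kappa$. Its singular values of index $2i-1$ and $2i$ are therefore at most $\kappa s_i(\Gamma_t)$.

Set $u=|1-w|/(1-|w|)\ge1$. Then $\kappa\le u|1+w|$ and $|1-\epsilon^2|=4|w|/|1+w|^2$, so $|1-\epsilon^2|\kappa^3\le8u^3$. Combining (6) and (7),

$$s_{2i}(\Xi)\le s_{2i-1}(\Xi)\le\frac{\min\{4,\,16u^3s_i(\Gamma_t)\}}{1-|w|}.$$

Summing gives

$$|\operatorname{tr}\Xi(w)|\le\frac{32\,|1-w|^3}{(1-|w|)^4}\,\gamma(t).\tag{8}$$

*Coefficient extraction.* By Cauchy's formula, twice the sum in the lemma equals

$$\binom{r+4}{4}^{-1}\frac1{2\pi i}\oint_{|w|=r/(r+1)}\frac{\operatorname{tr}\Xi(w)}{(1-w)^5\,w^{r+1}}\,dw.$$

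On this circle $|w|^{-r}\le e$, and the average of $|1-w|^{-2}$ is $(1-|w|^2)^{-1}\le r+1$. Since $\binom{r+4}4\ge(r+1)^4/24$, (8) bounds the expression by $768e(r+1)\gamma(t)$. ∎

**Proof of the upper bounds in Theorem 4.1.** The matrix $\Gamma_t$ is block diagonal, with blocks $D_t\Sigma_{\rm row}D_t$ and $\mathbb EZ^\top D_t^2Z$. If $S=0$, then (4) gives $\int\gamma(t)\,dt=2v$. If $S^2\succeq\Sigma_{\rm row}$, then

$$\gamma(t)\le\operatorname{tr}\Gamma_t\le2\operatorname{tr}\big(S^2(t^2I+S^2)^{-1}\big),$$

which integrates to $\pi v$. Lemma A.3 thus gives $|\mathbb E\hat N-\hat N(G,\dots,G)|\lesssim v/r$. Lemma A.1 completes the bias bound.

For any $P\succ0$, we have $\|Z\|_{S_1}^2\le\operatorname{tr}P\cdot\operatorname{tr}(P^{-1}ZZ^\top)$. Take expectations and let $P\downarrow\Sigma_{\rm row}^{1/2}$ to obtain $\mathbb E\|Z\|_{S_1}^2\le v^2$. Lemma A.2 then bounds the root mean square error by $2r(r+1)3^rv\lesssim4^rv$. ∎

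**Proof of the upper bound in Theorem 3.1.** Each group in Algorithm 1 contains at least $B/(2r)$ samples, so its average has row covariance at most $S^2$. By Theorem 4.1, the conditional biases contribute $O(\nu/\sqrt{Br})$ in total.

The centered errors are orthogonal across blocks by independence, and across steps because they are martingale differences. Their contribution is

$$\lesssim\frac{\nu}{\sqrt{Br}}\cdot\frac{r4^r}{\sqrt{Td}}.$$

Finally, $r4^r\le e^{2r}\lesssim\sqrt{Td}$ and $Br\asymp H$. ∎

### A.2 Lower Bounds under Finite Variance

For odd $K$, define $F_K(\sin\phi)=\sin(K\phi)/(K\sin\phi)$. This is an even polynomial of degree $K-1$, with $F_K(0)=1$. On $[-1,1]$,

$$|F_K(y)|\le\min\Big\{1,\frac1{K|y|}\Big\},\qquad F_K(y)\ge\frac2\pi\ \text{ if }|y|\le\frac1K.\tag{9}$$

**Lemma A.4 (matching moments).** Let $q\ge1$ be an integer, $0<\delta\le1/2$, $N=3(2q+1)$ and $x=\delta/N$. There are symmetric probability measures $\pi_0,\pi_1$ on $[-1,1]$, with equal moments up to order $q$, such that:

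1. Under $\pi_0$, either $\xi=0$ or $|\xi|\ge1/N$, and $\mathbb E|\xi|\asymp\delta x$.
2. Under $\pi_1$, $\Pr(|\xi|=x)\ge1/2$ and $\mathbb E[|\xi|\mathbf 1\{|\xi|\ne x\}]\lesssim\delta x$.

*Proof.* Let $L=N/3$. The points $x_k=\sin(\pi k/N)$, for $|k|\le(N-1)/2$, are the zeros of $NyF_N(y)$. The derivative of this polynomial at $x_k$ is $(-1)^kN/\cos(\pi k/N)$.

If $\deg p\le q$, then $\deg(pF_L)<N$. Lagrange interpolation of $pF_L$ at these points gives

$$\frac{p(x)+p(-x)}2=\sum_kw_k\,p(x_k),\qquad w_k=(-1)^k\cos\frac{\pi k}N\cdot\frac{F_N(x)}{F_L(x)}\cdot\frac{x^2F_L(x_k)}{x^2-x_k^2}.$$

Here $w_{-k}=w_k$, $w_0>0$ and $\sum_kw_k=1$. From (9) and $2|k|/N\le|x_k|\le\pi|k|/N$, we get $|w_k|\le\delta^2/|k|^3$ for $k\ne0$. Since $F_L(x_1)=\sin(\pi/3)/(Lx_1)$, we also have $w_1\gtrsim\delta^2$.

Let $\pi_0$ put mass proportional to the positive part $w_k^+$ at $x_k$. Let $\pi_1$ put mass proportional to $1/2$ at each of $\pm x$, and to the negative part $w_k^-$ at $x_k$. Both normalizing constants equal $1+\sum_kw_k^-\in[1,2]$, so the moments agree. The remaining claims follow from $\sum_k|w_kx_k|\lesssim\delta^2/N$ and $w_1x_1\gtrsim\delta^2/N$. ∎

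**Testing principle.** Suppose two priors over runs give laws of the reports within total variation distance $0.01$, and

$$\Pr\nolimits_0(M>\mu)\le0.01,\qquad\Pr\nolimits_1(M\ge2\mu)\ge0.1.\tag{10}$$

Considering the event $\{\hat M\ge3\mu/2\}$ shows that the two probabilities of $|\hat M-M|\ge\mu/2$ sum to at least $0.08$. Hence $\mathcal R\gtrsim\mu$.

**The noise family.** For $|g|\le1$, let $P_g$ have density $\frac12e^{-|y|}(1+g\operatorname{sign}y)$. Its mean is $g$ and its variance is $2-g^2$.

This law is infinitely divisible, a classical property of exponential mixtures (see Steutel, 1970). To check it for $0<g\le1$, factor the characteristic function as

$$\frac{1+igs}{1+s^2}=\frac1{1-is}\exp\int_0^\infty(e^{-isy}-1)\frac{e^{-y}-e^{-y/g}}y\,dy.$$

Both factors are infinitely divisible. The case $g<0$ follows by reflection, and $g=0$ by a limit.

Consequently $P_g$ is the law of an average of $b$ i.i.d. variables with mean $g$ and variance $b(2-g^2)$. Let a single-sample gradient block be such a variable multiplied by the $m\times n$ matrix $(2b)^{-1/2}[\,C^{1/2}\ \ 0\,]$. Its row covariance is $(1-g^2/2)C$. It is diagonal when $C$ is.

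**Proof of the lower bound in Theorem 3.1.** Let $h=H/B$, $q=\lceil10h\rceil$ and $\alpha=\sqrt{h/R}\le1$. Under prior $i\in\{0,1\}$, give every block at every step an independent parameter $g=\alpha\xi$, with $\xi\sim\pi_i$.

Let $Q_i$ be the resulting law of the $R$ scalar reports for one block at one step. Let $\eta_j$ be the difference between the $j$-th moments of $\pi_0$ and $\pi_1$, so $|\eta_j|\le1$. Since $\int dP_g\,dP_{g'}/dP_0=1+gg'$,

$$4\,\mathrm{TV}(Q_0,Q_1)^2\le\int\frac{(dQ_0-dQ_1)^2}{dP_0^{\otimes R}}=\sum_{j>q}\binom Rj\alpha^{2j}\eta_j^2.\tag{11}$$

If $h=R$, the sum is zero. Otherwise $h=\log(eTd)$, and the $j$-th term is at most $(eh/j)^j\le e^{-j}$. The distance between the laws of all reports is then at most $Td\,e^{-q/2}<0.01$.

Put $a=\alpha x\asymp\delta/\sqrt{hR}$ and $\mu=\nu a/(4\sqrt{2b})\asymp\delta\nu/\sqrt H$. The signal $M$ is $\nu/\sqrt{2b}$ times the average of the $Td$ values $|g|$.

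Under prior 1, at least half of these values equal $a$ with probability at least $1/2$. Under prior 0, $\mathbb EM\lesssim\delta\mu$. For a small universal $\delta$, Markov's inequality gives (10). ∎

**Proof of optimality in Theorem 4.1.** Take $q=r$. The density of $P_\xi^{\otimes r}$ is a polynomial of degree $r$ in $\xi$, so its mixtures under $\pi_0$ and $\pi_1$ coincide. Every integrable estimator has the same mean under both mixtures. For a small universal $\delta$, the two values of $\mathbb E|\xi|$ differ by $\gtrsim1/r$. ∎

**Proof of Theorem 3.3.** Use the priors from Theorem 3.1 with $C=1$ and the given $\delta$. Part 1 was proved above.

At each step, consider the averages of $|\xi|\mathbf 1\{|\xi|=x\}$ and $|\xi|\mathbf 1\{|\xi|\ne x\}$ over the $d$ coordinates. By Hoeffding's inequality, all these averages lie within $c\delta x$ of their means, except with probability $4T\exp(-2c^2d\delta^4/N^2)$. Take $c$ small and then $c_0$ large, so that this probability is at most $0.01$.

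On that event, the average of $|g|$ at each step has order $\delta a$ under prior 0 and order $a$ under prior 1. Since $b/a^2\asymp\delta^{-2}H$, the claims about $\mathcal B$ follow.

Under prior 0, every nonzero coordinate has $|g|\ge\alpha/N$. By Chebyshev's inequality, its sign is correct with probability at least $3/4$ whenever $B''\ge8bN^2/\alpha^2$. Thus $B^{\rm crit}\lesssim H$.

Under prior 1, take $B''=Kb$ with $K=\lfloor1/(20a^2)\rfloor\asymp a^{-2}$. At $g=0$, the sign of the batch gradient has mean zero. At $|g|=a$, Cauchy–Schwarz applied to the likelihood ratio bounds the absolute value of that mean by

$$\sqrt{(1+a^2)^K-1}\le1/4.$$

The other coordinates carry an $O(\delta)$ fraction of $\|G\|_*$. For small $\delta_0$, it follows that $\mathcal A(Kb)<\frac12\|G\|_*$, so $B^{\rm crit}\gtrsim\delta^{-2}H$. The reverse bound follows from (1).

For the Gaussian statement, take $P_g=N(g,2)$ for all real $g$, and $h=\log(eTd)$. The kernel $1+gg'$ becomes $e^{gg'/2}$, and $\binom Rj$ in (11) becomes $(R/2)^j/j!$. The same estimates apply. ∎

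### A.3 White Gaussian Noise

The upper bound needs a polynomial approximation of the nuclear norm near an arbitrary, possibly very large, pilot estimate.

For odd $K\ge3$, let $J(u)=F_K(\sqrt{(1+u)/2})^2$. This is a polynomial with $J(-1)=1$. Hence

$$\chi(0)=0,\qquad\chi'(u)=\frac{1+uJ(u)}{1+u}$$

defines a polynomial $\chi$ of degree $K$. For $P\succ0$, now write $D_t=(P+t^2I)^{-1/2}$ and define

$$\Psi_P(Q)=\operatorname{tr}P^{1/2}+\frac1\pi\int_0^\infty\operatorname{tr}\chi(\Theta_t)\,dt,\qquad\Theta_t=D_t(Q-P)D_t.$$

The integral converges, and $\Psi_P$ is a polynomial in $Q$.

**Lemma A.5 (local approximation).** Suppose $P=L_0L_0^\top\succ0$ and $Q=L_1L_1^\top\preceq2P$, where $L_0,L_1$ are real matrices of the same shape. Then

$$0\le\Psi_P(Q)-\operatorname{tr}Q^{1/2}\le\frac4K\|L_0-L_1\|_{S_1}.$$

*Proof.* The spectrum of $\Theta_t$ lies in $(-1,1)$. By (4),

$$\operatorname{tr}Q^{1/2}-\operatorname{tr}P^{1/2}=\frac1\pi\int_0^\infty\operatorname{tr}\log(I+\Theta_t)\,dt.\tag{12}$$

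Put $\beta=K^{-2}$ and $\omega(u)=\log(1+(1-\beta)u)-(1-\beta)\log(1+u)$. Then

$$\chi'(u)-\frac1{1+u}=\frac u{1+u}J(u),\qquad\omega'(u)=\frac u{1+u}\cdot\frac{\beta(1-\beta)}{1+(1-\beta)u}.$$

By (9), $0\le(1+(1-\beta)u)J(u)\le3\beta\le4\beta(1-\beta)$. Integrating from zero gives

$$0\le\chi(u)-\log(1+u)\le4\omega(u)\quad\text{on }(-1,1).$$

Applying (12) twice,

$$\frac1\pi\int_0^\infty\operatorname{tr}\omega(\Theta_t)\,dt=\operatorname{tr}\big((1-\beta)Q+\beta P\big)^{1/2}-(1-\beta)\|L_1\|_{S_1}-\beta\|L_0\|_{S_1}.$$

The first term on the right is the nuclear norm of

$$\big[\,(1-\beta)L_1+\beta L_0\quad\sqrt{\beta(1-\beta)}\,(L_0-L_1)\,\big].$$

The triangle inequality bounds the whole right side by $\sqrt\beta\,\|L_0-L_1\|_{S_1}$. ∎

**Proof of the upper bound in Theorem 3.2.** Rescale so that $\sigma/\sqrt B=1$. Consider one block $G$ at one step, conditionally on the past.

*Splitting the observation.* Add an independent standard Gaussian matrix to the batch gradient, and also subtract it. This gives independent observations $G+W_0$ and $G+W_1$ with i.i.d. $N(0,2)$ noise. Draw a further independent matrix $W_2$ with this noise law. Put $\zeta_0=W_0$ and $\zeta_1=W_1+iW_2$.

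Write $G=AU$, where $A=(GG^\top)^{1/2}$ and $UU^\top=I_m$. For $j=0,1$, define

$$E_j=\zeta_jU^\top,\qquad\Omega_j=\zeta_j\zeta_j^\top-\mathbb E\zeta_j\zeta_j^\top-E_jE_j^\top,\qquad\rho_j=\|E_j\|+\|\Omega_j\|^{1/2}.$$

Transposes involve no conjugation, so $\mathbb E\zeta_0\zeta_0^\top=2nI$ and $\mathbb E\zeta_1\zeta_1^\top=0$. We have

$$(G+\zeta_j)(G+\zeta_j)^\top-\mathbb E\zeta_j\zeta_j^\top=(A+E_j)(A+E_j)^\top+\Omega_j.\tag{13}$$

All $m$ singular values of a standard $m\times n$ Gaussian matrix lie within $\sqrt m+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ (Davidson and Szarek, 2001). The real and imaginary parts of $\zeta_1\zeta_1^\top$ are each a difference of two Wishart matrices. For $p\ge1$, the $L^p$ norms of $\|E_j\|$ and $\|\Omega_j\|$ are therefore $O(\sqrt{m+p})$ and $O(\sqrt{(m+p)(n+p)})$, respectively.

We can thus choose $\tau=c_1((m+\ell)(n+\ell))^{1/4}$, with $c_1\ge1$, such that $\|\rho_j\|_{L^{24\ell}}\le\tau/e$ for both $j$. Call the pilot *good* if $\rho_0\le\tau$. This fails with probability at most $e^{-24\ell}$.

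*Estimator and bias.* Set

$$P=(G+W_0)(G+W_0)^\top-2nI+3\tau^2I,\qquad\psi(X)=\Psi_P(XX^\top).$$

Output $\hat N=\operatorname{Re}\psi(G+\zeta_1)$ if $P\succ0$, and zero otherwise.

Condition on a good pilot. By (13), $P=(A+E_0)(A+E_0)^\top+\Omega$ with $2\tau^2I\preceq\Omega\preceq4\tau^2I$. Hence

$$P\succeq\tfrac12A^2+\tau^2I.\tag{14}$$

The law of $\zeta_1$ is invariant under multiplication by a complex phase, and $\psi$ is a polynomial. So $\mathbb E\hat N=\psi(G)$. Lemma A.5, with $L_0=[A+E_0\ \ \Omega^{1/2}]$ and $L_1=[A\ \ 0]$, bounds the bias by $12m\tau/K$.

*Variance.* Let $X=G+\zeta_1$, $Q=XX^\top$ and $z=1+\rho_1/\tau$. By (14), for all $t\ge0$,

$$\|D_t\|\le(\tau^2+t^2)^{-1/2},\qquad\|D_tA\|\le\sqrt2,\qquad\|D_tX\|\le\sqrt2+\|\zeta_1\|/\tau.$$

By (13), $Q-P$ equals $A(E_1-E_0)^\top+(E_1-E_0)A$ plus a matrix of norm $O(z^2\tau^2)$. Thus $\|\Theta_t\|\lesssim z^2\tau\|D_t\|$.

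The polynomial $\chi'$ is bounded by $1$ on $[0,1]$. Its Chebyshev expansion shows that the absolute values of its monomial coefficients sum to at most $c_2^K$. Since $\chi'(0)=1$ and $\tau\|D_t\|\le1$,

$$\|\chi'(\Theta_t)-I\|\le(c_3z^2)^K\,\tau\|D_t\|.$$

Using $\frac2\pi\int_0^\infty D_t^2\,dt=D_0$, the gradient of $\psi$ is

$$\nabla\psi(X)=D_0X+\frac2\pi\int_0^\infty D_t\big(\chi'(\Theta_t)-I\big)D_tX\,dt.$$

Since $\int_0^\infty\tau\|D_t\|^2dt\le\pi/2$, its operator norm is at most $(c_4z^2)^K(1+\|\zeta_1\|/\tau)$.

If $K\le3\ell$, then $\|z\|_{L^{8K}}\le2$. The Gaussian Poincaré inequality and Cauchy–Schwarz give

$$\operatorname{Var}\hat N\le2\,\mathbb E\|\nabla\psi(X)\|_F^2\le c_5^K\,m(1+n/\tau^2)\le2c_5^K\tau^2.$$

The last step uses $\tau^2\ge m$ and $\tau^4\ge mn$.

*Averaging.* Let $K$ be the largest odd integer at most $\max\{3,c\ell\}$. Take $c$ small enough that $Kc_5^{K/2}\lesssim e^{\ell/2}\lesssim m\sqrt{Td}$.

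Multiply each block's error by the indicator that its pilot is good, sum over blocks, and average over steps. By the orthogonality used for Theorem 3.1, the result has expected absolute value

$$\lesssim\frac{dm\tau}K+c_5^{K/2}\tau\sqrt{d/T}\lesssim\frac{dm\tau}\ell.$$

It remains to handle bad pilots. Let $\tilde M$ be the same sum and average applied to $\operatorname{tr}(P-3\tau^2I)_+^{1/2}$. By (13) and Weyl's inequalities, each such term is within $m\rho_0$ of $\|G\|_{S_1}$. Clip the final estimate to $[\tilde M-dm\tau,\tilde M+dm\tau]$.

If all pilots are good, this interval contains $M$, so clipping cannot increase the error. The complementary event has probability at most $e^{-23\ell}$, and the clipped error has $L^2$ norm at most $2dm\tau$. By Cauchy–Schwarz, that event also contributes $O(dm\tau/\ell)$. ∎

**Proof of the lower bound in Theorem 3.2.** Keep $\sigma/\sqrt B=1$. The global batch means are sufficient statistics, so we may assume that only they are observed.

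Apply Lemma A.4 with $q=\lceil10\ell\rceil$, and put $\alpha=((m+\ell)(n+\ell))^{1/4}/e$. Independently for each block and step, let

$$G=\alpha\sum_{i=1}^m\xi_iu_iv_i^\top.$$

Here the $u_i\in\mathbb R^m$ and $v_i\in\mathbb R^n$ are independent uniform unit vectors. The $\xi_i$ are i.i.d. from $\pi_0$ under prior 0, and from $\pi_1$ under prior 1.

For a single summand observed in standard Gaussian noise, the analogue of (11) is

$$4\,\mathrm{TV}^2\le\sum_{j>q}\frac{\alpha^{2j}\eta_j^2}{j!}\;\mathbb E\langle u,u'\rangle^j\;\mathbb E\langle v,v'\rangle^j,$$

where primes denote independent copies. Odd terms vanish. For even $j>q$,

$$\mathbb E\langle u,u'\rangle^j=\prod_{i=1}^{j/2}\frac{2i-1}{m+2i-2}\le\Big(\frac j{m+\ell}\Big)^{j/2},$$

and likewise for $v$. The $j$-th term is thus at most $e^{-j}$. Replacing the $mTd$ summands one at a time bounds the total distance by $mTd\,e^{-q/2}<0.01$.

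Let $\mu_0=dm\alpha x$. Under prior 0, the triangle inequality gives $\mathbb EM\lesssim\delta\mu_0$.

For prior 1, consider $L=\sum_iu_iv_i^\top$. Pairing indices gives $\mathbb E\|L\|_F^2=m$ and

$$\mathbb E\operatorname{tr}(LL^\top)^2=m+m(m-1)\Big(\frac1m+\frac1n+\frac1{mn}\Big)\le4m.$$

Hölder's inequality then yields $\mathbb E\|L\|_{S_1}\ge m/2$.

Let $M'$ be the value of $M$ when only summands with $|\xi_i|=x$ are kept. Absorb signs into the $u_i$ and apply Jensen's inequality to the indicators of being kept. This gives $\mathbb EM'\ge\mu_0/4$. Since $M'\le\mu_0$, we obtain $\Pr(M'\ge\mu_0/8)\ge1/8$. Also $\mathbb E|M-M'|\lesssim\delta\mu_0$.

For a small universal $\delta$, condition (10) therefore holds with $\mu=\mu_0/32$. As $x\asymp1/\ell$, this is the claimed rate. ∎
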